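# A Short Proof of Eddy's Limit Theorem for Kernel Estimators Near the Mode

Claude

*Autonomous unpublished manuscript*

**Summary.** Eddy (1982) showed that a kernel density estimate, rescaled about the mode, converges weakly to a parabola plus a Gaussian process whose covariance depends on a roughness index $0\le\alpha\le1$ of the kernel. The theorem is proved here from Lindeberg's theorem and Kolmogorov's criterion for continuous processes, with the jumps of the kernel removed by a moving average. A sign in the original statement is corrected and a normalization missing in one case is supplied. When $\alpha=1$ the kernel is assumed to be a Hölder function plus a function of bounded variation. This covers every kernel reached by the original proof, and a counterexample shows that some such condition is necessary.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ which attains its maximum at $\theta$. Parzen (1962) estimates $\theta$ by maximizing

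$$f_n(t)=\frac1{na_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{a_n}\Big),\tag{1.1}$$

where $K$ is a kernel and $a_n>0$ a bandwidth. For smooth kernels he obtains a normal limit. Chernoff (1964) takes the uniform kernel and arrives instead at the location of the maximum of a Brownian motion minus a parabola.

Eddy (1982, Theorem 2.1), extending Eddy (1980), accounts for both results by a limit theorem for $f_n$ near $\theta$. The laborious part of his proof is tightness for a discontinuous kernel. He splits off a step function, reduces it to the uniform kernel, and verifies a product-moment criterion in Skorokhod space by conditioning on multinomial counts. Later work on discontinuous criterion functions relies on maximal inequalities under entropy conditions (Kim and Pollard (1990); van der Vaart and Wellner (1996), Sect. 2.11; Seo and Otsu (2018)).

The proof given here needs neither method. The process is a sum of independent terms of size $\varepsilon$. Averaged over a window of length $\varepsilon^r$, each term satisfies a Hölder condition with a fixed constant, and the formula for the fourth moment of a sum then gives Kolmogorov's criterion. This works however large $r$ is. For large $r$ the window is, with high probability, shorter than every spacing of the sample, so the averaging hardly changes the process.

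The order of the steps, and the use of a variance bound when $\alpha<1$, are Eddy's. The closest precedent for the tightness argument is Billingsley (1968, Sect. 22), who treats the empirical process by fourth moments above a cutoff scale and by monotonicity below it. Passing to a continuous approximation is also a familiar device: see Marckert (2008) for interpolation of the empirical process and Hamadouche (2000) for convolution smoothing of partial sums. The limit is identified as a fractional Brownian motion from its increments, as in location problems with a cusp (Ibragimov and Has'minskii (1981), Chap. VI).

Section 2 contains the whole proof. The statement departs from the printed one in three respects: the sign of the linear term, the normalization when the bias constant $d$ vanishes, and a condition on the kernel when $\alpha=1$. Section 3 shows that a change is needed in each place. It also shows that no kernel admitted by the printed hypotheses, or handled by the printed proof, is lost.

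## 2. Weak Convergence of the Rescaled Estimator

For a scale $b_n>0$ put

$$Z_n(t)=b_n^{-2}[f_n(\theta+b_nt)-f_n(\theta)].\tag{2.1}$$

Write $B_j=\int x^jK(x)\,dx$ and $\Delta_\delta K(x)=K(x+\delta)-K(x)$. In terms of the constants of Theorem 2.1 below, the limit is $Z=Y+\mu$, where

$$\mu(t)=(-1)^p\,\frac{d\,B_p\,f^{(p+1)}(\theta)}{c\,p!}\,t+\tfrac12f''(\theta)\,t^2\tag{2.2}$$

and $Y$ is the continuous centered Gaussian process with $Y(0)=0$ and

$$E[Y(t)-Y(s)]^2=\sigma^2|t-s|^{2-\alpha},\qquad \sigma^2=f(\theta)V/c^{2+\alpha}.\tag{2.3}$$

Thus $Y$ is a fractional Brownian motion of index $1-\alpha/2$, which is a random straight line when $\alpha=0$. Since $Z$ is continuous, weak convergence to $Z$ on the real line amounts to weak convergence in $\mathscr D[-T,T]$ for every $T$ (Lindvall (1973), Theorem 3).

Two classical facts will be used.

(A) *Lindeberg's theorem.* For each $n$ consider a sum of independent centered random vectors, all bounded by a constant which tends to zero with $n$. If the covariance matrices of the sums converge, then the sums converge in law to the centered Gaussian vector with the limiting covariance (Billingsley (1968), Theorems 7.2 and 7.7).

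(B) *Kolmogorov's criterion.* Suppose continuous processes $W_n$ on $[-T,T]$ satisfy $E|W_n(t)-W_n(s)|^q\le C|t-s|^{1+\beta}$ with fixed $q,\beta,C>0$. If their finite-dimensional distributions converge to those of $Y$, then they converge weakly to $Y$ in $\mathscr C[-T,T]$ (Billingsley (1968), Theorems 8.1 and 12.3).

**Theorem 2.1.** *Fix an integer $p\ge2$ and $0\le\alpha\le1$. Let $K$ be bounded and right-continuous with left limits, with $\int|x|^{p+1}|K(x)|\,dx<\infty$, $B_0=1$ and $B_1=\dots=B_{p-1}=0$. Suppose that, as $\delta\downarrow0$,*

$$\delta^{\alpha-2}\int(\Delta_\delta K)^2dx\to V\in(0,\infty),\qquad \delta^{\alpha-2}\int|x|(\Delta_\delta K)^2dx=O(1).\tag{2.4}$$

*If $\alpha=1$, suppose also that*

$$K=K_1+K_2,\quad K_1\text{ has bounded variation},\quad |K_2(x)-K_2(y)|\le C|x-y|^\kappa\tag{H}$$

*for some $C<\infty$, some $0<\kappa\le1$ and all $x,y$. Let the positive sequences $a_n,b_n$ satisfy*

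$$na_n^5\to\infty,\qquad na_n^{3+2p+\alpha(p-1)}\to d^{2+\alpha},\qquad na_n^{3-\alpha}b_n^{2+\alpha}\to c^{2+\alpha},\tag{2.5}$$

*where $0\le d<\infty$ and $0<c<\infty$. If $f^{(p+1)}$ is absolutely continuous and $f^{(p+2)}$ is bounded, then $Z_n$ converges weakly to $Z$ on $(-\infty,\infty)$.*

*Proof.* Fix $T$ and drop the subscripts on $a$ and $b$. Throughout, $n$ is large, $-T\le s<t\le T$, and $C$ denotes constants independent of $n,s,t$. Put

$$h=b/a,\qquad \varepsilon=1/(nab^2),\qquad \lambda=na^{3-\alpha}b^{2+\alpha}=na^5h^{2+\alpha}.$$

By (2.5), $\lambda\to c^{2+\alpha}$, $h\to0$, $a^p/b\to d/c$, and $a$ is bounded by a negative power of $n$. So is $\varepsilon=a^2h^\alpha/\lambda$. The variables $\xi_i=(\theta-X_i)/a$ have density $af(\theta-ax)$, and

$$Z_n=\sum_{i=1}^nU_i,\qquad U_i(t)=\varepsilon[K(\xi_i+ht)-K(\xi_i)],\qquad \sup|U_i|\le C\varepsilon.\tag{2.6}$$

Let $W_n=Z_n-EZ_n$.

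*The mean.* Since $f'(\theta)=0$ and $f^{(p+2)}$ is bounded, Taylor's formula gives, for all real $y$,

$$f'(\theta+y)=\sum_{j=1}^p\frac{f^{(j+1)}(\theta)}{j!}y^j+O(|y|^{p+1}),\qquad f''(\theta+y)=f''(\theta)+O(|y|+|y|^p).$$

The moment conditions on $K$ therefore yield

$$\begin{aligned}EZ_n(t)&=b^{-2}\int K(x)[f(\theta-ax+bt)-f(\theta-ax)]\,dx\\&=\frac tb\int K(x)f'(\theta-ax)\,dx+\tfrac12f''(\theta)t^2+O(a+b)\\&=\frac{(-a)^p}{b}\,\frac{B_pf^{(p+1)}(\theta)}{p!}\,t+\tfrac12f''(\theta)t^2+O(a+b).\end{aligned}$$

Hence $EZ_n\to\mu$ uniformly on bounded intervals.

*The finite-dimensional distributions.* Set $\delta=h(t-s)$. Since $na\varepsilon^2=h^{\alpha-2}/\lambda$,

$$nE[U_1(t)-U_1(s)]^2=\frac{(t-s)^{2-\alpha}}{\lambda}\;\delta^{\alpha-2}\int(\Delta_\delta K(x))^2f(\theta+bs-ax)\,dx.$$

The density is bounded and is differentiable at $\theta$, so $|f(\theta+bs-ax)-f(\theta)|\le C(b+a|x|)$. Also $\delta\le2Th\to0$. Thus (2.4) gives, uniformly in $s$ and $t$,

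$$nE[U_1(t)-U_1(s)]^2=(\sigma^2+o(1))(t-s)^{2-\alpha}.\tag{2.7}$$

The left side exceeds $E[W_n(t)-W_n(s)]^2$ by $n^{-1}[EZ_n(t)-EZ_n(s)]^2$, which tends to zero. As $W_n(0)=0$, polarization shows that the covariances of $W_n$ converge to those of $Y$. By (2.6) and (A), so do the finite-dimensional distributions.

*The case $\alpha<1$.* A jump of $K$ of size $J$ would make $\int(\Delta_\delta K)^2\ge J^2\delta/4$ for small $\delta$, contrary to (2.4). So $K$ is continuous, and so is $W_n$. By (2.7), criterion (B) applies with $q=2$. Together with $EZ_n\to\mu$, this proves the theorem in this case.

*The case $\alpha=1$.* Let $\eta=\varepsilon^r$, with $r\ge2$ fixed so large that $n^2\eta^\kappa\to0$. For a bounded function $g$ write $\bar g(t)=\eta^{-1}\int_0^\eta g(t+u)\,du$. Then

$$|\bar g(t)-\bar g(s)|\le2\sup|g|\cdot\min\Big(1,\frac{t-s}\eta\Big)\le\frac{2\sup|g|}{\varepsilon}\,(t-s)^{1/r}.$$

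Take $g_i=U_i-EU_i$ and $\zeta_i=\bar g_i(t)-\bar g_i(s)$. By (2.6), $|\zeta_i|\le C(t-s)^{1/r}$. By Jensen's inequality and (2.7), with $T+1$ in place of $T$, $nE\zeta_1^2\le C(t-s)$. The $\zeta_i$ are independent, centered and identically distributed, so

$$E[\bar W_n(t)-\bar W_n(s)]^4\le nE\zeta_1^4+3(nE\zeta_1^2)^2\le C(t-s)^{1+2/r}.\tag{2.8}$$

It remains to compare $\bar W_n$ with $W_n$. Outside an event of probability at most $Cn^2\eta\to0$, any two of the $\xi_i$ are more than $\eta$ apart. Then for every $t$ and every $0\le u\le\eta$ the $n$ intervals $[\xi_i+ht,\ \xi_i+ht+hu]$ are disjoint. The absolute increments of $K_1$ over them add up to at most its total variation, so (H) gives

$$|Z_n(t+u)-Z_n(t)|\le C\varepsilon(1+n\eta^\kappa)\to0.$$

Since $EZ_n$ converges locally uniformly to a continuous function, it follows that

$$\sup_{|t|\le T}|\bar W_n(t)-W_n(t)|\to0\quad\text{in probability}.\tag{2.9}$$

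In particular the finite-dimensional distributions of the continuous processes $\bar W_n$ converge to those of $Y$. By (2.8) and (B), $\bar W_n+\mu$ converges weakly to $Z$. By (2.9) the uniform distance from $\bar W_n+\mu$ to $Z_n$, and hence the Skorokhod distance, tends to zero in probability. So $Z_n$ has the same limit. ∎

## 3. Comparison with the Original Hypotheses

*The covariance.* Eddy assumes that

$$V_\alpha(\gamma)=\lim_{\delta\downarrow0}\frac{\delta^{\alpha-2}}{\gamma}\int\Delta_{\gamma\delta}K\cdot\Delta_\delta K\,dx$$

exists and is positive for $0<|\gamma|\le1$. He also assumes that the corresponding limit with integrand $|x\,\Delta_{\gamma\delta}K\,\Delta_\delta K|$ is finite. Taking $\gamma=1$ gives (2.4).

The function $D(\delta)=\int(\Delta_\delta K)^2$ is even, and the integral displayed above equals $\frac12[D(\delta)+D(\gamma\delta)-D((1-\gamma)\delta)]$. Hence

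$$V_\alpha(\gamma)=\frac V{2\gamma}\big(1+|\gamma|^{2-\alpha}-|1-\gamma|^{2-\alpha}\big).\tag{3.1}$$

His covariance $f(\theta)c^{-2-\alpha}V_\alpha(s/t)\,st|t|^{-\alpha}$, $0<|s|\le|t|$, is therefore that of (2.3).

*The sign.* The linear term is printed with the factor $(-1)^{p+1}$. The calculation of the mean in Sect. 2 shows that the factor is $(-1)^p$. For $p=2$ this agrees with the usual bias $\frac12a_n^2B_2f''$ of $f_n$.

*The scale.* In place of the last condition in (2.5) Eddy assumes $a_n^p/b_n\to d/c$. When $d>0$ the two are equivalent. When $d=0$ his condition is too weak: if $b_n$ satisfies (2.5), then both $b_n$ and $2b_n$ satisfy his condition with the same $c$, yet by Theorem 2.1 their limits have different variances. His covariance calculation in fact uses (2.5).

*The kernel when $\alpha=1$.* By (3.1), $V_1(\gamma)=0$ for $\gamma<0$. Read literally, the printed positivity hypothesis thus excludes $\alpha=1$, and (H) restricts nothing. The uniform kernel is clearly meant to be included, however, so positivity should be required only for $\gamma>0$.

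For $\alpha=1$ Eddy writes $K$ as a step function plus a continuous function $G$, and handles $G$ by his argument for $\alpha<1$. That argument needs $\|\Delta_\delta G\|_2=O(\delta^{1/2+\kappa})$ for some $\kappa>0$, which is not among his hypotheses.

This tacit assumption implies (H). Indeed, let $G_\delta(x)$ be the average of $G$ over $[x,x+\delta]$. By the Cauchy–Schwarz inequality, for small $\delta$,

$$2|G_{2\delta}-G_\delta|=|\Delta_\delta G_\delta|\le\delta^{-1/2}\|\Delta_\delta G\|_2\le C\delta^\kappa.$$

Summing over $\delta/2,\delta/4,\dots$ gives $|G-G_\delta|\le C\delta^\kappa$, and so $|\Delta_\delta G|\le C\delta^\kappa$. Since $G$ is bounded, this extends to all $\delta>0$.

With no assumption of this kind the theorem fails. Let $K_0$ be the uniform density on $[-1,1)$.

**Proposition 3.1.** *Let $f$ be the standard normal density, $p=2$, $\alpha=1$, $a_n=n^{-1/8}$ and $b_n=n^{-1/4}$. There is an even continuous $g\ge0$ with compact support and $\|\Delta_\delta g\|_2^2=o(\delta)$ such that, for the kernel $K=(K_0+g)/(1+\int g)$, the variables $\sup_{0\le t\le1}|Z_n(t)|$ are not bounded in probability.*

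For this kernel $Z_n$ has no weak limit, although every hypothesis of Theorem 2.1 except (H) holds, with $c=d=1$. The kernel has just two discontinuities. By the Cauchy–Schwarz inequality, both of Eddy's limits are those of the uniform kernel multiplied by a positive constant.

*Proof.* Put $[g]=\sup_{\delta>0}\delta^{-1/2}\|\Delta_\delta g\|_2$ and $\|g\|=\sup|g|+[g]$. Let $\mathscr E$ be the cone of even continuous $g\ge0$ which vanish outside $[-2,2]$ and satisfy $\|\Delta_\delta g\|_2^2=o(\delta)$. It is complete under $\|\cdot\|$. In the notation of (2.6) define the random seminorms

$$N_n(g)=\sup_{0\le t\le1}\Big|\varepsilon\sum_i[g(\xi_i+ht)-g(\xi_i)]\Big|\le2n\varepsilon\sup|g|.$$

By Theorem 2.1, $N_n(K_0)$ is bounded in probability. It suffices to find $g\in\mathscr E$ for which $N_n(g)$ is not.

Suppose there is none. Then the sets

$$\{g\in\mathscr E:\ \Pr(N_n(g)>L)\le\tfrac14\text{ for all }n\},\qquad L=1,2,\dots,$$

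cover $\mathscr E$, and they are closed by Fatou's lemma. By Baire's theorem one of them contains a closed ball of $\mathscr E$, with center $g_0$ and radius $\rho>0$, say. Comparing $g_0+\rho g/2$ with $g_0$ gives

$$\Pr(N_n(g)>4L/\rho)\le\tfrac12\quad\text{for all }n\text{ and all }g\in\mathscr E\text{ with }\|g\|\le2.\tag{3.2}$$

This will be contradicted by placing a narrow spike at every rational point of $[-1,1]$. Let $\tau(x)=\min(1,(2-|x|)^+)$ and

$$\varphi_k(x)=\frac1k\sum_{j=k+1}^{2k}\tau(2^jx).$$

The function $\varphi_k$ is even and Lipschitz, equals $1$ near $0$, and vanishes for $|x|\ge2^{-k}$. Since $\|\Delta_\delta\tau\|_2\le C\min(\delta,1)$,

$$[\varphi_k]\le\frac Ck\,\sup_{\delta>0}\sum_j\min\big((2^j\delta)^{1/2},(2^j\delta)^{-1/2}\big)\le\frac Ck.$$

List the rationals of $[0,1]$ as $q_1,q_2,\dots$, choose $k_l$ so that $\sum_l([\varphi_{k_l}]+\int\varphi_{k_l})\le\frac12$, and set

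$$\psi_m(x)=\min\Big(1,\ \sum_{l\le m}\big(\varphi_{k_l}(x-q_l)+\varphi_{k_l}(x+q_l)\big)\Big).$$

Then $\psi_m\in\mathscr E$ and $\|\psi_m\|\le2$. The $\psi_m$ increase to a function $\psi$ with $\int\psi\le1$ which equals $1$ on a dense open subset of $(-1,1)$.

A finite intersection of dense open subsets of an interval is nonempty. So for every sample there is a small $t>0$ such that $\psi(\xi_i+ht)=1$ for all $i$ with $|\xi_i|<1$. Consequently

$$\liminf_{m\to\infty}N_n(\psi_m)\ge b^{-2}S_n,\qquad S_n=\frac1{na}\sum_i\big(I\{|\xi_i|<1\}-\psi(\xi_i)\big).$$

By (3.2) and Fatou's lemma, $\Pr(b^{-2}S_n>4L/\rho)\le\frac12$ for all $n$. But $ES_n\to f(0)(2-\int\psi)>0$ and $\operatorname{Var}S_n=O(1/(na))$, so $b^{-2}S_n\to\infty$ in probability. This is a contradiction. ∎

The spikes express the classical fact that points have zero capacity for the Sobolev space $H^{1/2}$. Hahn (1977) gives related examples in which a bound on second moments of increments fails to imply the central limit theorem in $\mathscr C[0,1]$.

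## 4. Concluding Remarks

The proof uses Eddy's two integral conditions only at $\gamma=1$, and it does not require the discontinuities of $K$ to be finite in number. It also allows the continuous part of the kernel to have index $\alpha=1$ itself, provided that (H) holds.

Condition (H) enters only through (2.9). Without it, (2.8) still holds for any fixed $r\ge2$, and (2.7) gives $E[\bar W_n(t)-W_n(t)]^2\le C\eta$. Hence, under the other hypotheses with $\alpha=1$, the finite-dimensional distributions of $Z_n$ converge and the averaged process $\bar Z_n$ converges weakly to $Z$. The failure in Proposition 3.1 is thus removed by averaging over a window shorter than any prescribed power of $1/n$.

Like the original theorem, Theorem 2.1 is local. To deduce the limit law of the global maximizer of $f_n$ one must show separately that it lies within $O_P(b_n)$ of $\theta$.

## Bibliography

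Billingsley, P.: Convergence of Probability Measures. New York: Wiley 1968

Chernoff, H.: Estimation of the mode. Ann. Inst. Statist. Math. **16**, 31–41 (1964)

Eddy, W.F.: Optimum kernel estimators of the mode. Ann. Statist. **8**, 870–882 (1980)

Eddy, W.F.: The asymptotic distributions of kernel estimators of the mode. Z. Wahrscheinlichkeitstheorie verw. Gebiete **59**, 279–290 (1982)

Hahn, M.G.: A note on the central limit theorem for square-integrable processes. Proc. Amer. Math. Soc. **64**, 331–334 (1977)

Hamadouche, D.: Invariance principles in Hölder spaces. Portugal. Math. **57**, 127–151 (2000)

Ibragimov, I.A., Has'minskii, R.Z.: Statistical Estimation: Asymptotic Theory. New York: Springer 1981

Kim, J., Pollard, D.: Cube root asymptotics. Ann. Statist. **18**, 191–219 (1990)

Lindvall, T.: Weak convergence of probability measures and random functions in the function space $D[0,\infty)$. J. Appl. Probab. **10**, 109–121 (1973)

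Marckert, J.-F.: One more approach to the convergence of the empirical process to the Brownian bridge. Electron. J. Statist. **2**, 118–126 (2008)

Parzen, E.: On estimation of a probability density function and mode. Ann. Math. Statist. **33**, 1065–1076 (1962)

Seo, M.H., Otsu, T.: Local M-estimation with discontinuous criterion for dependent and limited observations. Ann. Statist. **46**, 344–369 (2018)

van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. New York: Springer 1996
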